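\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{A Constrained Arm with Two Hidden States\\ Can Need Infinitely Many Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restless arm with two hidden states is considered. Its availability
is i.i.d., it may be played for a lower reward when unavailable, and its
state is frozen when it is unavailable and not played. Threshold
policies have been claimed to be optimal for such an arm. For every
discount factor and availability probability in $(0,1)$, and every
correlation in $[-1/\sqrt2,0)$, an arm and a subsidy are constructed
whose optimal policy has \textit{infinitely many thresholds}. No
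stationary policy with finitely many thresholds is optimal for this arm
from any initial state. For positive correlation, the worst-case loss
factor of the best monotone threshold policy is found exactly, at zero
subsidy and starting from the belief that follows a bad state. It
exceeds one and has no uniform bound. Finally, a condition on the
rewards is given that restores the threshold property under moderate
correlation. It is sharp at zero correlation.
\end{abstract}

\section{Introduction}
A restless bandit consists of arms whose states can change whether or
not they are played. Whittle's approach \cite{Whittle88} treats each arm
separately, with a subsidy for not playing it. If the arm has two hidden
states, the belief about it is a single number. One then tries to show
that the arm should be played exactly when this number passes a
threshold, and uses the threshold to compute an index.

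For arms that are always available, this was done by Liu and Zhao
\cite{LiuZhao10} when a play reveals the state. For noisy signals,
Meshram, Manjunath and Gopalan \cite{Meshram18} and Liu, Weber and Zhang
\cite{LWZ} obtained thresholds by bounding the slope of the value
function, which needs a restriction on the correlation or the discount
factor. The same method has been applied to arms that cannot be played
while unavailable \cite{Kaza19}, and recently to arms with more than two
states \cite{Krishna26}. In the other direction, Ross \cite{Ross71}
showed that a two-state inspection problem with three actions can have
four decision regions.

Dayanik, Powell and Yamazaki \cite{Dayanik08} studied bandits with
observable states and availability constraints. Mehta, Meshram, Kaza and
Merchant \cite{Mehta17} introduced a version with hidden states, in
which an unavailable arm can be played for a reduced reward. Write
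$\lambda=\mu_0-\mu_1$ for the correlation of the hidden chain. They
state that the optimal policy is of threshold type for $\lambda>0$ under
ordering conditions (their Lemma~3 and Theorem~1), and for
$-1/3\le\lambda\le0$ (their Theorem~2). From numerical examples, they
expect the restriction on $\lambda$ to be unnecessary.

We ask how much of this structure holds for the restless arm of
\cite{Mehta17}. We take availability to be i.i.d.\ with probability
$\theta$, as in the single-armed example of that paper. For all $\theta$
and all discount factors $\beta$ in $(0,1)$, we prove the following.
\begin{enumerate}
\item For each $\lambda\in[-1/\sqrt2,0)$, there are an arm and a subsidy
for which the optimal action alternates along an infinite monotone
sequence of beliefs. Every optimal policy keeps returning to each of
these beliefs (Theorem~\ref{thm:infinite}). For $\lambda=0$, the
worst-case number of thresholds is two (Theorem~\ref{thm:sufficient}).
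So the constant $1/3$ cannot be replaced by any positive constant, even
if the conclusion is weakened to finitely many thresholds.
\item For each $\lambda\in(0,1)$, at zero subsidy and starting from the
belief that follows a bad state, the worst-case ratio between the
optimal reward and that of the best threshold type policy is
\begin{equation}
R=1+\frac{\beta^2\lambda(1-\lambda)(1-\theta)}
{1-\beta+\beta\theta(1-\lambda)}
\label{eq:R}
\end{equation}
(Theorem~\ref{thm:ratio}). This tends to infinity as $\beta\to1$ and
$\theta\to0$.
\item If $\beta|\lambda|\le1/2$, a threshold type policy is optimal when
the reward gaps of the unavailable and the available arm have a ratio in
an explicit range. The lower end of the range is sharp at $\lambda=0$
(Theorem~\ref{thm:sufficient}).
\end{enumerate}
The first item is the main result. We know of no earlier discounted
problem with two hidden states and finitely many actions and signals
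whose optimal policy was shown to have infinitely many decision
intervals. The construction uses Sondik's observation \cite{Sondik78}
that the breakpoints of a value function are obtained by pulling the
switching points back through the belief updates. We arrange these
backward orbits so that switching points create further switching
points. Our results do not concern the index formula of \cite{Mehta17}
for rested arms.

Sections~\ref{sec:model} and~\ref{sec:sab} give the model and its
dynamic program. The three theorems are in Section~\ref{sec:struct}.
Section~\ref{sec:index} draws a consequence for the Whittle index,
Section~\ref{sec:num} gives numerical values, and
Section~\ref{sec:concl} lists open questions. Longer proofs are in the
Appendix.

\section{Preliminaries and Model Description}
\label{sec:model}
In slot $t=1,2,\dots$ the arm has a hidden state $X(t)\in\{0,1\}$, where
$1$ is the good state. Its availability $Y(t)\in\{0,1\}$ is seen before
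the action is chosen. It equals $1$ with probability $\theta\in(0,1)$,
independently of the past and of $X(t)$.

A play in state $i$ produces a binary signal, which is a success with
probability $r_i$. It earns $r_i$ if the arm is available and $\eta_i$
otherwise. The signals are the only source of information about the
state. As in \cite{Mehta17}, every arm is required to satisfy
\begin{equation}
0\le\eta_0<r_0<\eta_1<r_1\le1 .
\label{eq:order}
\end{equation}
A slot without a play earns the subsidy $w$ and gives no signal. Rewards
are discounted by $\beta\in(0,1)$.

If the arm is unavailable and not played, its state is frozen. In the
other three cases it moves from state $i$ to state $0$ with probability
$\mu_i$.\footnote{The freeze is the rule $\Gamma_0(\pi)=\pi$ in the
dynamic program of \cite[Section~III]{Mehta17}, for which the results of
that paper are stated. Our examples depend on this rule.}

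We use the belief $q$ that the state is $1$, so that $q=1-\pi$ in the
notation of \cite{Mehta17}. Let
\[
a=1-\mu_0,\qquad b=1-\mu_1,\qquad \lambda=\mu_0-\mu_1,
\]
\[
\rho(q)=r_0+(r_1-r_0)q,\qquad \xi(q)=\eta_0+(\eta_1-\eta_0)q .
\]
For an available arm that is not played, the next belief is
$\Gamma(q)=a+\lambda q$. After a success or a failure it is,
respectively,
\[
\gamma_1(q)=\Gamma\Big(\frac{r_1q}{\rho(q)}\Big),\qquad
\gamma_0(q)=\Gamma\Big(\frac{(1-r_1)q}{1-\rho(q)}\Big),
\]
with $\gamma_0\equiv a$ if $r_1=1$.

\begin{definition}
A stationary policy assigns an action to each pair $(q,y)$. It has
\textit{at most $k$ thresholds} if, for each $y$, the set $[0,1]$ splits
into at most $k+1$ intervals on which the action is constant. It is of
\textit{threshold type} if, whenever it plays at $(q,y)$, it also plays
at $(q',y)$ for all $q'>q$.
\end{definition}

\section{Single-armed bandit problem}
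\label{sec:sab}
Let $V$ and $\widetilde V$ be the optimal values of an available and an
unavailable arm, each reduced by the constant $w/(1-\beta)$. Put
\[
U=\theta V+(1-\theta)\widetilde V,\qquad
HU=\rho\cdot U\circ\gamma_1+(1-\rho)\cdot U\circ\gamma_0 .
\]
Note that $H\Phi=\Phi\circ\Gamma$ for affine $\Phi$. The values of
playing ($S$) and not playing ($NS$) are
\begin{align*}
V_S&=\rho-w+\beta HU,& V_{NS}&=\beta U\circ\Gamma,\\
\widetilde V_S&=\xi-w+\beta HU,& \widetilde V_{NS}&=\beta U,
\end{align*}
and the dynamic program is
\begin{equation}
V=\max\{V_S,V_{NS}\},\qquad
\widetilde V=\max\{\widetilde V_S,\widetilde V_{NS}\}.
\label{eq:dp}
\end{equation}
By contraction, \eqref{eq:dp} has a unique bounded solution on any
interval that the belief updates map into itself. A policy is optimal
from a given initial state exactly when it almost surely uses only
maximizing actions.

Define
\[
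\kappa=\frac{\beta\theta}{1-\beta+\beta\theta},\qquad
u=\frac{\kappa}{\beta}=\theta+(1-\theta)\kappa ,
\]
both of which lie in $(0,1)$, and
\[
D=V_S-V_{NS},\qquad G=\widetilde V_S-\kappa V .
\]
Here $\kappa V$ is the value of waiting until the arm becomes available.
We write $z_+=\max\{z,0\}$.

\begin{lemma}
\label{lem:wait}
The second equation of \eqref{eq:dp} is equivalent to
$\widetilde V=\kappa V+G_+$. When it holds, $U=uV+(1-\theta)G_+$, and
$\widetilde V_S-\widetilde V_{NS}$ has the sign of $G$.
\end{lemma}
\begin{IEEEproof}
With $k=\beta(1-\theta)$ we have
$\widetilde V_{NS}=(1-k)\kappa V+k\widetilde V$. The equation
$v=\max\{\widetilde V_S,(1-k)\kappa V+kv\}$ has the unique solution
$v=\max\{\widetilde V_S,\kappa V\}$. Then
$\widetilde V_S-\widetilde V_{NS}=G-kG_+$.
\end{IEEEproof}

Thus the sign of $D$ decides the action of an available arm, and the
sign of $G$ decides that of an unavailable arm.

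\section{Structural results}
\label{sec:struct}
We start with conditions under which the threshold property does hold.
Let
\[
\sigma=\frac{\eta_1-\eta_0}{r_1-r_0},\qquad \nu=\beta|\lambda| .
\]

\begin{theorem}(Sufficient conditions)
\label{thm:sufficient}
\begin{enumerate}
\item If $\nu\le1/2$ and $\sigma\le1$, then $D$ is nondecreasing for
every $w$.
\item Suppose in addition that $\sigma\ge\kappa$ if $\lambda\ge0$, and
that $\sigma\ge\kappa+(1-\kappa)\nu/(1-\nu^2)$ if $\lambda<0$. Then a
threshold type policy is optimal for every $w$.
\item If $\lambda=0$, some optimal policy has at most two thresholds.
For every $\sigma\in(0,\kappa)$, there are such an arm and a subsidy for
which a stationary policy needs two thresholds to be optimal at all
states.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sufficient}. Its first part is a slope
bound of the kind used in \cite{Meshram18,LWZ,Kaza19}. The lower bound
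on $\sigma$ is the hypothesis that is missing from \cite{Mehta17}. We
now show what can happen without it.

\subsection{Loss of threshold type policies (case $\mu_0>\mu_1$)}
Let $0<\lambda<1$. We start from $q(1)=a$, the belief that follows a
known bad state, and we average over $Y(1)$. For any policy put
$\Sigma=\sum_{t\ge1}\beta^{t-1}\Ex\,q(t)$. Let
\[
\Sigma_0=\frac{a}{(1-\beta)(1-\beta\lambda)},\qquad
N=1-\beta+\beta\theta(1-\lambda).
\]
The constant \eqref{eq:R} equals $(1-\beta\lambda)(1+\beta\lambda/N)$.

\begin{lemma}(Mean belief)
\label{lem:mean}
The policy that always plays has $\Sigma=\Sigma_0$. Every threshold type
policy has $\Sigma\le\Sigma_0$. Every policy has $\Sigma\le R\Sigma_0$.
\end{lemma}
The proof is in Appendix~\ref{app:mean}. Let $J^*$ be the optimal
expected discounted reward, subsidies included. Let $J^{\rm th}$ be the
supremum of this reward over threshold type policies.

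\begin{theorem}(Exact worst-case loss)
\label{thm:ratio}
Fix $\beta,\theta,\lambda\in(0,1)$ and let $q(1)=a$. At $w=0$, the
supremum of $J^*/J^{\rm th}$ over all arms with $\mu_0-\mu_1=\lambda$
equals $R$. For every $w\ge0$ the ratio is at most $R+1$.
\end{theorem}
\begin{IEEEproof}
Write $\theta\rho(q)+(1-\theta)\xi(q)=c_0+c_1q$, where $c_0,c_1>0$.
Since $Y(t)$ is independent of $q(t)$, a policy earns at most
$c_0/(1-\beta)+c_1\Sigma$ from its plays, with equality if it always
plays. Let $J^1$ be the reward of always playing. By
Lemma~\ref{lem:mean}, $J^{\rm th}=J^1$ at $w=0$, and
\[
J^*\le RJ^1+w/(1-\beta)\qquad\text{for }w\ge0 .
\]
Always playing and never playing are both of threshold type, so the two
upper bounds follow.

For the lower bound take $w=0$, $0<a<1-\lambda$ and
$(\eta_0,r_0,\eta_1,r_1)=(0,\eps,2\eps,1)$. Use the policy that plays
unless the arm is unavailable and its latest play was a success. Its
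reward and $J^1$ are continuous at $\eps=0$, so we evaluate them there.
They are $\theta\Sigma$ and $\theta\Sigma_0$. The variable $h(t)=q(t)-a$
now takes only the values $0$ and $\lambda$. Checking both values gives
\[
\Ex[h(t+1)\mid h(t)]
=\lambda a+\big(1-\theta+\theta\lambda-(1-\theta)a\big)h(t).
\]
Hence
\[
\frac{\Sigma}{\Sigma_0}
=(1-\beta\lambda)\Big(1+\frac{\beta\lambda}{N+\beta(1-\theta)a}\Big),
\]
which tends to $R$ as $a\to0$.
\end{IEEEproof}

\begin{remark}
\label{rem:perturb}
The better policy plays an unavailable arm until it looks good, and then
keeps it frozen until it is available. A threshold type policy cannot do
this.

The result for $\mu_0>\mu_1$ in \cite{Mehta17} assumes that the
probability of being available in the next slot increases strictly with
$y$ and $q$. This does not avoid the example. Since $R>1$, there are an
arm, a value of $y$ and beliefs $q<q'$ such that playing is strictly
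better at $(q,y)$ and strictly worse at $(q',y)$. Replace $\theta$ by
$\theta+\zeta(y+q)$ in the dynamic program of \cite{Mehta17}. By
contraction its solution changes by $O(\zeta)$, so both preferences
persist for small $\zeta>0$. Thus Lemma~3 of \cite{Mehta17} fails for
restless arms at every discount factor.
\end{remark}

\subsection{Infinitely many thresholds (case $\mu_0<\mu_1$)}
\label{sec:negative}
Fix $\beta,\theta\in(0,1)$ and $\ell=\mu_1-\mu_0\in(0,1/\sqrt2]$, so
that $a=b+\ell$. We take $r_1=1$ and $r_0=\eps$ with $\eps$ small. We
take $b$ near
\[
b_0=\frac{\kappa\ell}{1+\kappa\ell+\kappa^2\ell}.
\]
Since $1/\kappa+\kappa\ell>1+\ell$, we have
$0<b_0<\ell/(1+2\ell)\le1-\ell$. So we may keep $b$ in a compact
neighborhood of $b_0$ on which $0<b<a<1$. Constants in $O(\cdot)$ depend
only on $\beta,\theta,\ell$. The notation $\asymp$ means equality up to
positive constants of this kind.

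A failure resets the belief to $a$. A success moves it to
\[
\gamma_1(q)=b+\frac{\ell\eps(1-q)}{\rho(q)},\qquad\text{with}\quad
\gamma_1'(q)=-\frac{\ell\eps}{\rho(q)^2}.
\]
Let $f_1=\gamma_1$ and $f_2=\gamma_1\circ\Gamma$. They describe a
success now and a success after one idle available slot. Both map
$[b,a]$ into $L=[b,\gamma_1(b)]$, which has length $O(\eps)$. The map
$f_1$ decreases, the map $f_2$ increases, and $|f_i'|\asymp\eps$. For a
function $E$ define
\[
T_iE=p_i\cdot E\circ f_i,\qquad p_1=\beta\rho,\quad
p_2=\kappa\beta\,\rho\circ\Gamma .
\]
Both $p_i$ and $p_i\cdot f_i$ are affine, so $T_i$ maps affine functions
to affine functions.

Given affine functions $\phi$ and $\psi$, consider the \textit{reduced
equation}
\begin{equation}
E=uT_2E+u\widehat D_++(1-\theta)\widehat G_+ ,
\label{eq:red}
\end{equation}
where
\[
\widehat D=\phi+T_1E-T_2E,\qquad
\widehat G=\psi+T_1E-\kappa T_2E-\kappa\widehat D_+ .
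\]
With $\widehat V=\max\{\phi+T_1E,T_2E\}$, the right side of
\eqref{eq:red} equals
$\theta\widehat V+(1-\theta)\max\{\psi+T_1E,\kappa\widehat V\}$. This is
a $\beta$-contraction in the supremum norm. So \eqref{eq:red} has a
unique continuous solution on each closed subinterval of $[b,a]$ that is
invariant under $f_1$ and $f_2$. The solution is continuous and
positively homogeneous in $(\phi,\psi)$.

\begin{lemma}(Realization by an arm)
\label{lem:embed}
There is a choice $b=b(\eps)\to b_0$ with the following property. Let
$C>0$, and let $\eps$ be small enough in terms of
$C,\beta,\theta,\ell$. Suppose that $\phi(q)=q-\bar q$ with
$|\bar q-\gamma_1(b)|\le C\eps^2$, and that $|\psi|\le C\eps^2$ on
$[0,1]$. Then there are $\eta_0,\eta_1$ satisfying \eqref{eq:order}, a
subsidy $w\in(0,1)$ and a constant $c>0$ such that
\[
D=c\widehat D,\qquad G=c\widehat G\qquad\text{on }[b,a].
\]
Moreover, $\widehat D=\phi+O(C\eps^2)$ on $[b,a]$, and $\widehat D>0$ on
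$[\Gamma(a),a]$.
\end{lemma}
The proof is in Appendix~\ref{app:embed}.

Let $q^-\in L$ be the fixed point of $f_2$, and let $q^+=f_1(q^-)$.
Since $\Gamma(q^-)-q^-=\ell(1-b)+O(\eps)$, the interval $I=[q^-,q^+]$
has length
\[
|I|=\gamma_1(q^-)-\gamma_1(\Gamma(q^-))\asymp\eps .
\]
We use the coordinate $x=(q-q^-)/|I|$ and keep the names of all maps.
Then $I=[0,1]$, $f_2(0)=0$ and $f_1(0)=1$, so $I$ is invariant for small
$\eps$. Juxtaposition and powers of $f_1,f_2$ denote composition. Put
\[
x_i=f_1^i(0),\qquad n_j=10^{j+1},\qquad \delta_j=\eps^{n_j}.
\]

\begin{lemma}(Alternating signs)
\label{lem:zigzag}
For all sufficiently small $\eps$ and every even $M\ge2$, there are
affine functions $\phi,\psi$ of $x$ for which the solution of
\eqref{eq:red} on $I$ has these properties.
\begin{enumerate}
\item $\phi'=1+O(\eps)$, $\phi(1)=O(\eps)$, $\psi'=O(\eps^2)$ and
$\psi(x_4)=O(\eps)$.
\item $\widehat G>0$ at $x_0$ and $x_2$, $\widehat D>0$ at $x_1$ and
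$x_3$, and $\widehat D<0$ on $[0,x_4]$.
\item $(-1)^{j+1}\widehat G>0$ on
$K_j=[x_4+\delta_j^4,\,x_4+\delta_j^2]$ for $1\le j<M$.
\end{enumerate}
The bound on $\eps$ is independent of $M$ and $b$. Each inequality in 2)
and 3) holds with a positive margin that is independent of $M$.
\end{lemma}
The proof is in Appendix~\ref{app:zigzag}.

\begin{theorem}(Infinitely many thresholds)
\label{thm:infinite}
Let $\beta,\theta\in(0,1)$ and $0<\ell\le1/\sqrt2$. There are an arm
satisfying \eqref{eq:order} with $0<\mu_0<\mu_1<1$ and
$\mu_1-\mu_0=\ell$, a subsidy $w\in(0,1)$, and beliefs
$q_1>q_2>\cdots$ such that the following hold.
\begin{enumerate}
\item At $(q_j,0)$ the unique optimal action is to play if $j$ is odd,
and not to play if $j$ is even.
\item From every initial state, every optimal policy almost surely
visits each $(q_j,0)$ infinitely often.
\end{enumerate}
Hence no stationary policy with finitely many thresholds is optimal from
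any initial state.
\end{theorem}
\begin{IEEEproof}
Fix a small $\eps$ and let $b=b(\eps)$. The pairs $(\phi,\psi)$ of
Lemma~\ref{lem:zigzag} are bounded, so they converge along a sequence
$M\to\infty$. By continuity of the solution and uniformity of the
margins, the limit has properties 1) and 2) of that lemma, and property
3) for all $j$.

Multiply the limit by $|I|/\phi'$ and return to the coordinate $q$. Then
$\phi(q)=q-\bar q$ with
\[
\bar q=q^++O(\eps^2)=\gamma_1(b)+O(\eps^2).
\]
Also, $\psi$ has slope $O(\eps^2)$ and takes a value $O(\eps^2)$ in $I$.
Solve \eqref{eq:red} on $[b,a]$ with these data. By uniqueness, this
extends the solution on $I$. Lemma~\ref{lem:embed} gives an arm whose
$D$ and $G$ have the signs listed in Lemma~\ref{lem:zigzag}. So the first
assertion holds for any choice of $q_j\in K_j$.

It remains to choose points that are visited. Under an optimal policy, a
belief $q\in[b,a]$ leads with positive probability to $f_1(q)$ if
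$D(q)>0$ or $G(q)>0$. It leads with positive probability to $f_2(q)$ if
$D(q)<0$, because $D>0$ on $[\Gamma(a),a]$. By property 2) and
continuity, $q^-$ has a neighborhood $\mathcal N$ in which every $q$
leads in turn to $f_1(q),\dots,f_1^4(q)$.

On $[b,q^-]$ we have $\widehat D\le-|I|+O(\eps^2)<0$. Thus $a$ leads to
$f_1(a)\in[b,q^-)$, and then to every $f_2^mf_1(a)$. These points
increase to $q^-$. Fix $m$ so large that $f_2^mf_1(a)\in\mathcal N$ and
that $o=f_1^2f_2^mf_1(a)$ has $x$-coordinate in $[1/2,x_2]$. This is
possible because $x_2=1-O(\eps)$. Since $D<0$ for $0\le x\le x_4$ and
$x_2<x_4$, the point $o$ leads to every $f_2^n(o)$. For all large $j$ it
therefore leads to
\[
q_j=f_1^4f_2^{3n_j}(o).
\]
By the mean value theorem, the $x$-coordinate of $q_j$ exceeds $x_4$ by a
product of $3n_j+4$ factors $\asymp\eps$. Hence $q_j\in K_j$. We discard
an even number of initial indices and renumber.

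Finally, suppose the arm is available in three consecutive slots. After
the first, the belief is in $[b,a]$. An optimal policy plays in the
second or the third, since $D>0$ on $[\Gamma(a),a]$. That play fails
with probability at least $1-\rho(a)$. So after any history, the belief
equals $a$ within four slots with probability at least
$\theta^3(1-\rho(a))>0$. From $a$, the state $(q_j,0)$ is reached in a
fixed number of slots with a fixed positive probability. The conditional
Borel--Cantelli lemma gives the second assertion.
\end{IEEEproof}

\begin{remark}
The infinite alternation uses tuned values of $w,\eta_0,\eta_1$. Any
finite part of it survives small changes of the parameters, as in
Remark~\ref{rem:perturb}. The preference at $q_j$ becomes very weak as
$j$ grows. So Theorem~\ref{thm:infinite} concerns exact optimality, while
Theorem~\ref{thm:ratio} concerns the size of the loss.
\end{remark}

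\section{Index policy for single-armed bandit}
\label{sec:index}
An arm is indexable if the set of states where not playing is optimal
grows with the subsidy. Its Whittle index $w(q,y)$ is the least subsidy
at which $(q,y)$ belongs to this set. Indexability does not exclude the
behavior found above.

\begin{corollary}
For $\beta<1/2$ the arm of Theorem~\ref{thm:infinite} is indexable, but
$[0,1]$ cannot be split into finitely many intervals on which
$q\mapsto w(q,0)$ is monotone.
\end{corollary}
\begin{IEEEproof}
We recall the standard argument for small discount factors. Including
subsidies, the optimal values are nondecreasing in the subsidy, with
slope at most $1/(1-\beta)$. So the advantage of playing decreases at
rate at least $1-\beta/(1-\beta)>0$. The arm is therefore indexable, and
the index is the unique zero of this advantage. Hence $w(q_j,0)$ lies
strictly above the subsidy of Theorem~\ref{thm:infinite} for odd $j$,
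and strictly below it for even $j$.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}
The numbers here are evaluations of the formulas proved in this paper.
Table~\ref{tab:R} shows that threshold type policies can lose a great
deal when the arm is rarely available and the discount factor is large.

\begin{table}[ht]
\centering
\caption{The worst-case ratio $R$ for $\mu_0-\mu_1=1/2$}
\label{tab:R}
\begin{tabular}{|c|c|c|c|}
\hline
$\beta$ & $\theta=0.5$ & $\theta=0.1$ & $\theta=0.01$\\ \hline
0.7 & 1.13 & 1.33 & 1.40\\ \hline
0.95 & 1.39 & 3.08 & 5.08\\ \hline
0.99 & 1.48 & 4.71 & 17.23\\ \hline
\end{tabular}
\end{table}

The single-armed example of \cite{Mehta17} has $\beta=0.7$ and
$\theta=0.5$, so $\kappa=7/13$. Its rewards have $\sigma=1$. For the same
$\beta,\theta$ and for $\ell=1/3$, the arms of
Theorem~\ref{thm:infinite} approach
\[
(\mu_0,\mu_1)\approx(0.526,0.859),\quad
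(\eta_0,r_0,\eta_1,r_1)\approx(0,0,0.070,1),\quad w\approx0.141
\]
as $\eps\to0$. Their ratio $\sigma\approx0.07$ is well below $\kappa$.

\section{Concluding remarks}
\label{sec:concl}
For a constrained restless arm, weak correlation does not by itself give
a threshold policy. On the range $0\le\mu_1-\mu_0\le1/3$ considered in
\cite{Mehta17}, with i.i.d.\ availability, the worst-case number of
thresholds is two at $\mu_0=\mu_1$ and infinite everywhere else. A
condition on the reward ratio $\sigma$ restores a single threshold.

We have not determined whether positively correlated arms can need
infinitely many thresholds. The exact lower bound on $\sigma$ for
$\lambda\neq0$ is also open. So is the number of thresholds when an
unavailable arm that is not played continues to evolve.

\begin{thebibliography}{10}
\bibitem{Whittle88}
P.~Whittle, ``Restless bandits: Activity allocation in a changing
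world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{LiuZhao10}
K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and
optimality of Whittle index for dynamic multichannel access,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5547--5567, 2010.
\bibitem{Meshram18}
R.~Meshram, D.~Manjunath, and A.~Gopalan, ``On the Whittle index for
restless multi-armed hidden Markov bandits,'' arXiv:1603.04739, 2016.
\bibitem{LWZ}
K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless
bandits with imperfect observations,'' arXiv:2108.03812, 2021.
\bibitem{Kaza19}
K.~Kaza, R.~Meshram, V.~Mehta, and S.~N. Merchant, ``Constrained
restless bandits for dynamic scheduling in cyber-physical systems,''
arXiv:1904.08962, 2019.
\bibitem{Krishna26}
A.~Krishna, R.~Meshram, and K.~R. Kaza, ``Optimal threshold type
policies for partially observable restless bandits,'' arXiv:2609.13886,
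2026.
\bibitem{Ross71}
S.~M. Ross, ``Quality control under Markovian deterioration,''
\emph{Management Sci.}, vol.~17, no.~9, pp.~587--596, 1971.
\bibitem{Dayanik08}
S.~Dayanik, W.~Powell, and K.~Yamazaki, ``Index policies for discounted
bandit problems with availability constraints,'' \emph{Adv. Appl.
Probab.}, vol.~40, no.~2, pp.~377--400, 2008.
\bibitem{Mehta17}
V.~Mehta, R.~Meshram, K.~Kaza, and S.~N. Merchant, ``Multi-armed bandits
with constrained arms and hidden states,'' arXiv:1710.07115, 2017.
\bibitem{Sondik78}
E.~J. Sondik, ``The optimal control of partially observable Markov
processes over the infinite horizon: Discounted costs,'' \emph{Oper.
Res.}, vol.~26, no.~2, pp.~282--304, 1978.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:sufficient}}
\label{app:sufficient}
Let $\Delta=r_1-r_0$. By slopes we mean difference quotients.

The two posterior beliefs before the transition are nondecreasing in
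$q$. The one after a success is the larger, and its probability
increases with $q$. So averaging a nondecreasing function over the
posterior gives a nondecreasing function of $q$. This averaging also
fixes affine functions. Hence, if the slopes of $U$ lie in an interval
$\mathcal S$, those of $HU$ and $U\circ\Gamma$ lie in
$\lambda\mathcal S$.

1) Let $\lambda\ge0$ and $B=\Delta/(1-\nu)$. Since $\sigma\le1$, value
iteration preserves the property that $U$ has slopes in $[0,B]$. So
$\beta HU$ and $\beta U\circ\Gamma$ have slopes in $[0,\nu B]$. For
$\lambda<0$, let $B=\Delta/(1-\nu^2)$. The interval $[-\nu B,B]$ is then
preserved, and the two functions have slopes in $[-\nu B,\nu^2B]$. In
both cases the slopes of $D$ are at least
$\Delta-\nu\Delta/(1-\nu)\ge0$.

2) Since $V=V_S-\min\{D,0\}$,
\[
G=(\xi-w)-\kappa(\rho-w)+(1-\kappa)\beta HU+\kappa\min\{D,0\}.
\]
The last term is nondecreasing by 1). The other terms together have
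slopes at least $(\sigma-\kappa)\Delta$ if $\lambda\ge0$, and at least
$(\sigma-\kappa)\Delta-(1-\kappa)\nu B$ if $\lambda<0$. So $G$ is
nondecreasing.

3) If $\lambda=0$, then $HU=U\circ\Gamma=U(a)$. So $D=\rho-w$ is affine
and
\[
G=\xi-w-\kappa(\rho-w)_++(1-\kappa)\beta U(a)
\]
is concave. Two thresholds therefore suffice.

Now let $0<\sigma<\kappa$. Since $(\kappa-\sigma)(1-\sigma)>0$, we can
choose $\alpha$ with
\[
\max\Big\{\sigma,\frac{\kappa}{1+\kappa}\Big\}<\alpha<
\frac{\kappa}{1+\kappa-\sigma}<1 .
\]
Take $a=1/2$, $r_0>0$ and $w=\rho(\alpha a)$. For the moment, let
$\eta_0=r_0$. The dynamic program reduces to a scalar equation for
$U(a)$. The value given by
$(1-\kappa)\beta U(a)=\kappa\Delta a(1-\alpha)$ solves it, because it
yields $G(a)=\Delta a(\sigma-\alpha)<0$ and $\beta U(a)=\kappa V(a)$.
With this value,
\[
G(0)=\Delta a\big(\kappa-(1+\kappa)\alpha\big)<0,\qquad
G(\alpha a)=\Delta a\big(\kappa-(1+\kappa-\sigma)\alpha\big)>0 .
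\]
Lower $\eta_0$ and $\eta_1$ by the same small amount. This restores
\eqref{eq:order} and keeps the three signs.

\section{Proof of Lemma~\ref{lem:mean}}
\label{app:mean}
In a slot where the arm is not frozen, the next belief has conditional
mean $a+\lambda q(t)$. Let $q_\infty=a/(1-\lambda)$ and
$d(t)=q(t)-q_\infty$, so that $d(1)\le0$. Always playing gives
$\Ex\,d(t)=\lambda^{t-1}d(1)$, and hence $\Sigma=\Sigma_0$.

Under a threshold type policy, the probability $m(q)\in\{\theta,1\}$ of
not being frozen is nondecreasing in $q$. Therefore
$m(q(t))d(t)\ge m(q_\infty)d(t)$, and
\[
\Ex\,d(t+1)=\Ex\big[\big(1-(1-\lambda)m(q(t))\big)d(t)\big]
\le\big(1-(1-\lambda)m(q_\infty)\big)\Ex\,d(t).
\]
The last coefficient is at least $\lambda$. Induction gives
$\Ex\,d(t)\le\lambda^{t-1}d(1)\le0$, so $\Sigma\le\Sigma_0$.

For any policy, $h(t)=q(t)-a$ is nonnegative and $h(1)=0$. In an
available slot, the conditional mean of $h(t+1)$ is
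$\lambda a+\lambda h(t)$. In an unavailable slot it is at most
$\lambda a+h(t)$ under either action. Thus
\[
\Ex\,h(t+1)\le\lambda a+(1-\theta+\theta\lambda)\Ex\,h(t).
\]
Summing with discount gives
$\Sigma\le\frac{a}{1-\beta}(1+\beta\lambda/N)=R\Sigma_0$.

\section{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}
In this proof, constants may also depend on $C$. On the invariant
interval $L$, both $\phi_+$ and $\psi_+$ are at most $C\eps^2$. By
contraction, $|E|\le C\eps^2/(1-\beta)$ on $L$. So $T_iE=O(\eps^2)$ on
$[b,a]$, which gives
\[
\widehat D=\phi+O(\eps^2),\qquad \widehat G=-\kappa\phi_++O(\eps^2).
\]
On $[\Gamma(a),a]$ we have $\phi\ge\ell(1-a)-O(\eps)$. Hence
$\widehat D>0>\widehat G$ there.

\textit{The parameters.} Let $\Phi$ be the affine solution of
$\Phi-\kappa\Phi\circ\Gamma=\phi$. Put $e=(T_1E)(a)=O(\eps^2)$ and
\[
\Lambda=\phi+\kappa\rho\cdot\phi\circ\gamma_1-\kappa(1-\rho)e .
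\]
This function is affine, because
$\rho\cdot\phi\circ\gamma_1=(b-\bar q)\rho+\ell\eps(1-q)$. Its slope is
$1+O(\eps)$. Define $c>0$, $w$ and the affine function $\xi$ by
\begin{equation}
\rho-w=c\Lambda,\qquad
\xi=\rho-c\,(\Phi-\kappa^2\Phi\circ\Gamma-\psi).
\label{eq:param}
\end{equation}
Set $\eta_0=\xi(0)$ and $\eta_1=\xi(1)$.

\textit{The value functions.} On $[b,a]$ consider the candidates
\[
V=c\,(\kappa\Phi\circ\Gamma+\widehat V),\qquad
\widetilde V=\kappa V+c\,\widehat G_+ .
\]
By \eqref{eq:red}, they give
$\beta U=c\,(\kappa(\Phi-\phi)+\beta E)$. On $[\Gamma(a),a]$, the signs
found above also give $\beta U=\kappa V=c\kappa(\Phi+T_1E)$. Since
$\Gamma$ maps $[b,a]$ into $[\Gamma(a),a]$,
\[
V_{NS}=c\,(\kappa\Phi\circ\Gamma+T_2E).
\]
Using $H\Phi=\Phi\circ\Gamma$, we also get
\begin{align*}
\beta HU&=c\big(\kappa\rho\cdot(\Phi-\phi)\circ\gamma_1+T_1E
+\kappa(1-\rho)(\Phi(a)+e)\big)\\
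&=c\,(\Phi-\Lambda+T_1E).
\end{align*}
Then \eqref{eq:param} yields
\[
V_S=c\,(\kappa\Phi\circ\Gamma+\phi+T_1E),\qquad
\widetilde V_S=c\,(\kappa^2\Phi\circ\Gamma+\psi+T_1E).
\]
Therefore $V=\max\{V_S,V_{NS}\}$, $D=c\widehat D$ and $G=c\widehat G$.
By Lemma~\ref{lem:wait}, the candidates solve \eqref{eq:dp} on the
invariant interval $[b,a]$. So they are the optimal values there.

\textit{The order of the rewards.} Equations \eqref{eq:param} express
$(c,w,\eta_0,\eta_1)$ as a smooth function of $(b,\eps,\bar q,e,\psi)$
near $(b_0,0,b_0,0,0)$. At a point $(b,0,b,0,0)$ we have $c=1$, $w=b$
and
\[
\Phi'=\frac1{1+\kappa\ell},\qquad
(1-\kappa)\Phi(0)=\frac{\kappa(b+\ell)}{1+\kappa\ell}-b,\qquad
\xi=q-(1-\kappa)\Phi-\kappa(q-b).
\]
So at this point
\[
\eta_0=\frac{b(1+\kappa\ell+\kappa^2\ell)-\kappa\ell}{1+\kappa\ell},
\qquad
\eta_1-\eta_0=\frac{\kappa\ell(1-\kappa)}{1+\kappa\ell}\in(0,1).
\]
The first expression has a simple zero at $b_0$. By the implicit
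function theorem, there is $b(\eps)\to b_0$ for which the value of
$\eta_0$ at $(b,\eps,\gamma_1(b),0,0)$ is $\eps/2$. This choice does not
depend on $\phi$ or $\psi$.

The actual arguments differ from these by $O(\eps^2)$. Hence
$\eta_0=\eps/2+O(\eps^2)\in(0,r_0)$. As $\eps\to0$, both $\eta_1$ and $w$
tend to limits in $(0,1)$. This proves \eqref{eq:order} and
$w\in(0,1)$.

\section{Proof of Lemma~\ref{lem:zigzag}}
\label{app:zigzag}
We work in the coordinate $x$, where $|f_i'|\asymp\eps$, $p_i\asymp1$ and
$p_i'=O(\eps)$. The solution will be continuous and piecewise affine.
For such a function, write $[E](k)=E'(k+)-E'(k-)$ for the jump of its
slope at $k$. Then $T_iE$ is piecewise affine, and for $0<k<1$,
\begin{equation}
[T_iE](k)=\tau_i(k)\,[E](f_i(k)),\qquad \tau_i=p_i|f_i'|\asymp\eps .
\label{eq:jump}
\end{equation}
A convex corner of $E$ thus bends $\widehat G$ upward when it is pulled
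back by $f_1$, and downward when it is pulled back by $f_2$. We will make
corners of the two kinds arrive alternately, ever closer to $x_4$.

For a composition $F=f_{i_1}\cdots f_{i_n}$, let
$\tau_F(v)=\prod_{m=1}^n\tau_{i_m}(f_{i_{m+1}}\cdots f_{i_n}(v))$.

\textit{Step 1: a partition of $I$.} We have $f_2(1)=O(\eps)$ and
$x_2=f_1(1)=1-O(\eps)$. Put $C_0=[0,f_2(1)]$ and $O_0=[f_2(1),x_2]$. For
$i=1,2,3$ let $C_i=f_1^i(C_0)$ and $O_i=f_1^i(O_0)$. Since $f_1$
decreases, $I$ is tiled from left to right by
\[
C_0,\ O_0,\ C_2,\ O_2,\ [x_4,x_5],\ O_3,\ C_3,\ O_1,\ C_1 .
\]
Here $x_5-x_4\asymp\eps^4$ and $|O_3|\asymp\eps^3$. A point of
$(0,1)\setminus O_0$ equals $f_i(k)$ for exactly one pair $(i,k)$ with
$0<k<1$. A point of $O_0$ has no such preimage.

\textit{Step 2: the intended shape of $\widehat G$.} Define increasing
maps and weights by
\begin{align*}
F_0&=f_1^3f_2,& W_0&=u(1-\theta)^2\,\tau_{F_0},\\
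F_j&=f_1^4f_2^{n_j},&
W_j&=u^2(1-\theta)^2\theta^{n_j-1}\,\tau_{F_j}\qquad(j\ge1).
\end{align*}
Note that $F_j(0)=x_4$ for $j\ge1$.

We define corners $z_j$, zeros $s_j$, absolute slopes $g_j$ and absolute
jumps $m_j$. Start with $z_M=s_M=x_4$ and $g_M=m_M>0$. For
$j=M-1,\dots,1$, require
\begin{align}
z_j&=F_j(f_1(z_{j+1})),&
m_{j+1}&=u\,\tau_1(z_{j+1})\,W_j(f_1(z_{j+1}))\,
\frac{\theta m_j}{\kappa}&&(j\text{ odd}),\label{eq:odd}\\
s_j&=F_j(z_{j+1}),&
m_{j+1}&=\kappa\,W_j(z_{j+1})\,(1-\theta)g_j&&(j\text{ even}),
\label{eq:even}
\end{align}
and in both cases
\begin{equation}
m_j=g_j+g_{j+1},\qquad g_j(s_j-z_j)=g_{j+1}(z_j-s_{j+1}).
\label{eq:both}
\end{equation}
Equation \eqref{eq:odd} or \eqref{eq:even} determines two of the four
new numbers, and \eqref{eq:both} determines the other two.

Say that a number has \textit{size $\delta_j$} if it lies in
$[\delta_j^{1.1},\delta_j^{0.9}]$. Since $n_j\ge100$, a product of
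$n_j+4$ or $n_j+5$ factors $\asymp\eps$, multiplied by a number
$\asymp1$, has size $\delta_j$. This holds for small $\eps$, uniformly in
$j$. We claim that for $j<M$ we have $g_j>0$ and $s_{j+1}<z_j<s_j$, and
that
\begin{equation}
z_j-x_4,\quad s_j-x_4,\quad z_j-s_{j+1},\quad g_{j+1}/g_j
\quad\text{have size }\delta_j .
\label{eq:size}
\end{equation}

We use downward induction. As $\delta_{j+1}=\delta_j^{10}$, we may assume
\[
x_4\le z_{j+1}\le s_{j+1}\le x_4+\delta_j^9,\qquad
g_{j+1}\le m_{j+1}\le2g_{j+1}.
\]
These also hold for $j+1=M$. The ratio $m_{j+1}/m_j$ in \eqref{eq:odd},
or $m_{j+1}/g_j$ in \eqref{eq:even}, is a product of the stated kind. It
follows that $g_j>0$, that $m_j\le2g_j$, and that $g_{j+1}/g_j$ is within
a factor $2$ of this product. The argument of $F_j$ in \eqref{eq:odd} or
\eqref{eq:even} lies in $[1/2,1]$. By the mean value theorem, its image
exceeds $x_4$ by another such product. By \eqref{eq:both},
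$s_{j+1}<z_j<s_j$, and the three distances in \eqref{eq:size} are within
a factor $2$ of that product. This proves the claim.

Multiplying all $g_j$ and $m_j$ by one constant does not move the
points. We choose the constant so that
\begin{equation}
m_1=\kappa\,W_0(z_1)\,u\asymp\eps^4,
\label{eq:norm}
\end{equation}
and we put $x^*=F_0(z_1)$. This is an interior point of $C_3$.

We also need to locate $s_j$ for odd $j$. By \eqref{eq:odd} and
$x_5=f_1(x_4)$, we have $0\le F_j(x_5)-z_j\le\delta_j^9$. By
\eqref{eq:both} and \eqref{eq:size},
$\delta_j^{2.2}\le s_j-z_j\le\delta_j^{1.8}$. The interval $F_j(O_3)$
starts at $F_j(x_5)$ and has length at least $\delta_j^{1.2}$. Hence
\begin{equation}
s_j=F_j(v_j)\quad\text{for some interior point $v_j$ of }O_3
\qquad(j\text{ odd}).
\label{eq:gap}
\end{equation}

\textit{Step 3: the corners of $E$.} An available arm is meant to be
played to the right of $x^*$. An unavailable arm is meant to be played on
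\[
P=[0,s_{M-1})\cup(s_{M-2},s_{M-3})\cup\dots\cup(s_2,s_1).
\]
For $j<M$, the point $z_j$ lies in $P$ exactly when $j$ is odd. Define
\[
(\chi_1,\chi_2)=
\begin{cases}
(1-\theta,\ \theta)&\text{on }P,\\
(0,\ u)&\text{on }[0,x^*)\setminus P,\\
(u,\ 0)&\text{on }(x^*,1].
\end{cases}
\]
Call $x^*,s_1,\dots,s_{M-1}$ the \textit{seeds}. Give $x^*$ the mass $u$,
and give $s_j$ the mass $(1-\theta)g_j$.

Each seed starts a chain of points. Suppose the current point is
$f_i(k)$, with $0<k<1$, and has mass $\omega$. The next point is then
$k$. It has \textit{type} $i$, \textit{incoming mass}
$\tau_i(k)\omega$, and mass $\chi_i(k)\tau_i(k)\omega$. A chain stops
when it enters $O_0$ or its mass is zero.

Suppose a chain is at $F_j(v)$ with mass $\omega$, where $j\ge1$ and
$0<v<1$. Its next four points have type 1 and lie in $C_3,C_2,C_1,C_0$.
The first of them is to the right of $x^*$, because
$f_2^{n_j}(v)<f_2(z_1)$. Then come $n_j-1$ points of type 2 in $C_0$.
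The chain then reaches $v$, with type 2 and incoming mass $W_j(v)\omega$.
Likewise, the chain from $x^*$ visits $C_2,C_1,C_0$ with type 1. It
reaches $z_1$ with type 2 and incoming mass $W_0(z_1)u$. We can now list
all the chains.
\begin{itemize}
\item Let $j$ be odd. Consider the chain from $s_{j-1}$, or from $x^*$ if
$j=1$. By \eqref{eq:even} or \eqref{eq:norm}, it reaches $z_j$ with type
2 and incoming mass $m_j/\kappa$. By \eqref{eq:odd}, it later reaches
$f_1(z_{j+1})$ with type 2. This point lies in $(s_1,x_5]$, by
\eqref{eq:size} and $x_5-x_4\asymp\eps^4$. The next point is $z_{j+1}$,
with type 1 and incoming mass $m_{j+1}$. If $j+1<M$, the chain stops
there because $\chi_1(z_{j+1})=0$. If $j+1=M$, it goes on to $x_3$ and
$x_2$, both with type 1, and stops.
\item Let $j$ be odd. By \eqref{eq:gap}, the chain from $s_j$ reaches
$v_j\in O_3$ with type 2. It then visits the interiors of $O_2,O_1,O_0$
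with type 1, and stops.
\end{itemize}
So every chain is finite, and none meets a seed after its first point.

Let $E(x)=\sum\omega\,(x-k)_+$, where the sum is over all chain points
$k$ with their masses $\omega$, counted with multiplicity. By
\eqref{eq:jump}, the jumps of $T_iE$ are exactly the incoming masses of
type $i$.

The second point of the chain from $x^*$ is $k^*=f_1^2f_2(z_1)\in C_2$.
Its incoming mass is $\asymp\eps$. All other incoming masses sum to
$O(\eps^2)$, uniformly in $M$. Indeed, each step multiplies a mass by
$O(\eps)$, and $\sum_jg_j=O(\eps^4)$.

\textit{Step 4: the signs.} Choose $\phi$ so that $\widehat D(x^*)=0$ and
$\widehat D'(x^*)=1$. Then $\widehat D'=1+O(\eps)$ on $I$, so
$\widehat D$ has the sign of $x-x^*$. Choose $\psi$ so that
$\widehat G(x_4)=\widehat G'(x_4-)=0$. Then $\psi+T_1E-\kappa T_2E$ has
slope $O(\eps)$ on $I$, and it equals $\widehat G$ on $[0,x^*]$. We check
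the sign of $\widehat G$ on four ranges.
\begin{itemize}
\item On $[x_4,s_1]$, its only jumps are
$[\widehat G](z_j)=(-1)^jm_j$. By \eqref{eq:both},
\begin{equation}
\widehat G(x)=(-1)^jg_j(x-s_j)\quad\text{on }[z_j,z_{j-1}],
\qquad 1\le j\le M,
\label{eq:shape}
\end{equation}
where $z_0$ stands for $s_1$.
\item On $(s_1,x^*)$, all chain points have type 2, so all jumps are
negative. Hence $\widehat G<0$ on $(s_1,x^*]$.
\item On $(x^*,1]$, its slope is $-\kappa+O(\eps)$, so it stays negative.
\item On $[0,x_4]$, we have
$\widehat G(x)=\sum_{x<k<x_4}[\widehat G](k)\,(k-x)$. All chain points in
$O_0\cup C_2\cup O_2$ have type 1, so $\widehat G\ge0$ on this set. On
$C_0$, the term of $k^*$ is $\asymp\eps$ and the other terms sum to
$O(\eps^2)$. So $\widehat G>0$ there.
\end{itemize}
Thus $\widehat G\ge0$ on $P$, and $\widehat G\le0$ outside $P$.

\textit{Step 5: the equation.} Let $Q$ be the right side of
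\eqref{eq:red}. Near a point that is not a seed, Step~4 and the identity
$u-(1-\theta)\kappa=\theta$ show that $Q-\chi_1T_1E-\chi_2T_2E$ is
affine. So $[Q]=[E]$ at that point, by the definition of the masses. At
a seed, $T_1E$ and $T_2E$ have no jump. Hence $[Q](x^*)=u$ and
$[Q](s_j)=(1-\theta)g_j$, which again agree with $[E]$. Therefore $E-Q$
is affine.

The operator $uT_2$ is a contraction on the affine functions. So there is
an affine $h$ with $h-uT_2h=E-Q$. Replace $E$ by $E-h$, and adjust
$\phi$ and $\psi$ so that $\widehat D$ and $\widehat G$ are unchanged.
Now \eqref{eq:red} holds on $I$.

\textit{Step 6: the estimates.} Since $1-x^*=O(\eps)$, we have
$\widehat D_+=O(\eps)$. The function $\widehat G_+$ and its slope are
also $O(\eps)$. So \eqref{eq:red} gives $E=O(\eps)$. For one-sided
derivatives it follows that
\[
|(T_iE)'|\le O(\eps^2)+O(\eps)\,|E'\circ f_i| .
\]
Using \eqref{eq:red} again, we get first $E'=O(1)$ on $I$, and then
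$E'=O(\eps)$ on $[0,x^*)$. Both $f_1(x_4)$ and $f_2(x_4)$ are less than
$x^*$, so $(T_iE)'(x_4-)=O(\eps^2)$. The conditions
$\widehat G(x_4)=\widehat G'(x_4-)=0$ now give $\psi(x_4)=O(\eps)$ and
$\psi'=O(\eps^2)$. From $\phi=\widehat D-T_1E+T_2E$ we get
$\phi'=1+O(\eps)$ and $\phi(1)=O(\eps)$. This proves property 1).

Step~4 gives $\widehat G(x_0)\asymp\eps$. It also bounds
$\widehat G(x_2)$ below by a positive multiple of
$\eps(k^*-x_2)\asymp\eps^4$. Further,
$x_1-x^*\ge x_3-x^*\asymp\eps^4$ and $x^*-x_4\ge|O_3|$. This proves
property 2), with margins independent of $M$.

Finally, \eqref{eq:size} gives $K_j\subset(s_{j+1},z_j)$. By
\eqref{eq:shape} and \eqref{eq:size}, on $K_j$ we have
\[
(-1)^{j+1}\widehat G\ \ge\ g_{j+1}(\delta_j^4-\delta_j^9)
\ \ge\ \frac{m_1}{4}\,\delta_j^4\prod_{i=1}^{j}\delta_i^{1.1}.
\]
By \eqref{eq:norm}, the right side has a positive lower bound that does
not depend on $M$. This proves property 3).

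\end{document}
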